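# The LASSO Cost at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y=Ax_0+w$, where $A\in\mathbb R^{m\times n}$ and $\sqrt m A$ has i.i.d. entries with mean zero, variance one and a bounded moment of some order $p>4$. Nguyen proved that the LASSO cost has a universal deterministic limit when $m/n\to\delta\ne1$ and the penalty $\lambda>0$ is fixed. We determine how far his formula extends into the excluded corner $m/n\to1$, $\lambda\to0$. For a non-vanishing noise level and $\|x_0\|_1=O(n)$, its relative error there tends to zero if and only if
$$|m-n|+\lambda n^{3/2}\to\infty .$$
If this condition fails, no deterministic formula has vanishing relative error. When $m-n$ is constant and $\lambda n^{3/2}$ has a finite limit, the rescaled cost converges to a non-degenerate law, which is again universal and which we compute. The geometric step of the proof shows that every almost null vector of a nearly square $A$ has a nearly Gaussian empirical distribution.

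## 1 Statement of the Result

For $y=Ax_0+w$ with $A\in\mathbb R^{m\times n}$, the LASSO cost is
$$\mathrm{OPT}(A)=\min_{x\in\mathbb R^n}\frac1n\Big\{\frac12\|Ax-y\|^2+\lambda\|x\|_1\Big\}.\tag{1}$$
By [Ngu17], if $m/n\to\delta\neq1$ and $\lambda>0$ is fixed, then $\mathrm{OPT}(A)$ converges to a constant $\mathrm{OPT}^*(\delta,\lambda)$ that does not depend on the law of the entries. We drop both restrictions at once. The cost then tends to zero, so the meaningful question concerns relative error.

**Theorem 1.** *Suppose that:*

- *$m/n\to1$ and $0<\lambda=\lambda(n)\to0$, at arbitrary rates;*
- *the entries of $\sqrt mA$ are i.i.d. with mean $0$, variance $1$ and $p$-th absolute moment at most $K_p$, for constants $p>4$ and $K_p$ (their law may depend on $n$);*
- *$x_0$ and $w$ are deterministic, $\|x_0\|_1=O(n)$, and $\|w\|^2/m\to\sigma^2\in(0,\infty)$.*

*Let $\hat x$ be any minimizer in (1). Put $\nu=m-n$, $a=\sqrt{2/\pi}\,\lambda n^{3/2}/\sigma$, and*
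$$d_\nu(z)=\frac{\nu+\sqrt{\nu^2+4z}}2,\qquad \Psi(\nu,a)=\min_{z>0}\frac12\Big\{d_\nu(z)+\frac{a^2}z\Big\}.\tag{2}$$

*(i) If $|\nu|+a\to\infty$, then $n\,\mathrm{OPT}(A)/(\sigma^2\Psi(\nu,a))\to1$ in probability.*

*(ii) If $\nu$ is constant and $a\to a_0\in(0,\infty)$, then*
$$\Big(\frac{\|y-A\hat x\|}\sigma,\ \frac{\|\hat x-x_0\|}{\sigma n},\ \frac{n\,\mathrm{OPT}(A)}{\sigma^2}\Big)\Rightarrow\Big(R,\ S,\ \frac{R^2}2+a_0S\Big),$$
*where $(R,S)$ has the density $f_{\nu,a_0}$ in Eq. (7).*

*(iii) If $\nu$ is constant and $a\to0$, then $n\,\mathrm{OPT}(A)/\sigma^2\Rightarrow\chi^2_\nu/2$ for $\nu\ge1$, and $n\,\mathrm{OPT}(A)/(\sigma^2a)\Rightarrow1/\chi_{1-\nu}$ for $\nu\le0$.*

**Corollary 2.** *In the setting of Theorem 1, the following are equivalent:*

*(a) $|m-n|+\lambda n^{3/2}\to\infty$;*

*(b) $\mathrm{OPT}(A)/\mathrm{OPT}^*(m/n,\lambda)\to1$ in probability;*

*(c) $\mathrm{OPT}(A)/c_n\to1$ in probability for some deterministic $c_n$.*

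*Moreover, if $m=n$ and $n^{-3/2}\ll\lambda\ll1$, then*
$$\mathrm{OPT}(A)=(1+o_P(1))\,\frac34\Big(\frac{4\sigma^4\lambda^2}\pi\Big)^{1/3},\qquad \frac{\|\hat x-x_0\|^2}n=(1+o_P(1))\Big(\frac{\pi\sigma^8}{32\lambda^2}\Big)^{1/3}.\tag{3}$$

Thus concentration ends at an exact scale, for every admissible entry law, while universality continues past it.

The closest work on the LASSO stays away from this corner. Miolane and Montanari [MM21] treat Gaussian matrices uniformly over compact ranges of $\lambda>0$. Han and Shen [HS23] prove non-asymptotic universality for penalties of constant order. Li and Wei [LW21] reach $\lambda=0$ for Gaussian matrices with fixed $\delta<1$. To our knowledge, the threshold in Corollary 2 and the law in Theorem 1(ii) are new even for Gaussian matrices. In random matrix theory, the closest result is the universality of the smallest singular values, due to Tao and Vu [TV10]. We borrow their idea of sampling coordinates.

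After fixing notation, we give the formulas for the limits. Section 2 proves the geometric result, which allows us to replace the $\ell_1$ penalty by a Euclidean one. Section 3 studies the associated ridge problem, and Section 4 completes the proofs.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $x_I$ for the restriction of $x$ to $I\subseteq[n]$, and $\bar I$ for the complement of $I$. The symbol $\Rightarrow$ denotes convergence in law, $u\sim v$ means $u/v\to1$, and $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$. Two sequences of random vectors *merge* if the bounded Lipschitz distance between their laws tends to zero. We pass to subsequences freely.

Dividing $x_0$, $w$ and $\lambda$ by $\sigma$, **we assume $\sigma=1$ from now on**. In the *Gaussian model*, $A_{ij}$ has law $\mathsf N(0,1/m)$ and $w$ is an independent standard Gaussian vector. Results for deterministic $w$ apply to it by conditioning.

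The letter $\xi$ denotes a vector of independent copies of $\sqrt mA_{11}$. By [BS10, Lemma B.26], every deterministic square matrix $B$ satisfies
$$\mathbb E|\xi^TB\xi-\operatorname{tr}B|^q\le C\|B\|_F^q,\qquad q\in\{2,p/2\}.\tag{4}$$
In particular, $\mathbb E\langle u,\xi\rangle^4\le C\|u\|^4$.

### 1.2 Formulas for the Limits and the Gaussian Case

We recall $\mathrm{OPT}^*$ from [BM12, Ngu17]. Fix a random variable $X_0$ with finite variance and an independent standard Gaussian $Z$. Let $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. Write $q=\mathbb P(|X_0+\tau Z|\le\alpha\tau)$ and $d=\delta-1+q$, where $\tau,\alpha>0$ solve
$$\tau^2=1+\frac1\delta\mathbb E\big(\eta(X_0+\tau Z;\alpha\tau)-X_0\big)^2,\qquad \lambda=\frac{\alpha\tau d}\delta.\tag{5}$$
Then
$$\mathrm{OPT}^*(\delta,\lambda)=\frac{\tau^2d^2}{2\delta}+\lambda\,\mathbb E|\eta(X_0+\tau Z;\alpha\tau)|.$$
To compare this with $\Psi$, note that the minimizer in (2) is the unique positive root of
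$$z^2=a^2\sqrt{\nu^2+4z}.\tag{6}$$

**Lemma 3.** *For any fixed $X_0$, if $m/n\to1$ and $\lambda\to0$, then $n\,\mathrm{OPT}^*(m/n,\lambda)\sim\Psi(\nu,a)$.*

*Proof.* Let $\delta=m/n$. Since $\tau\ge1$, we have $c\min(\alpha,1)\le q\le\alpha$. Eq. (5) gives $d>0$ and $\alpha d\to0$, which forces $\alpha\to0$. By Stein's identity, the first equation in (5) reads
$$\delta/\tau^2=d+q-\mathbb E\min\{(X_0/\tau+Z)^2,\alpha^2\}.$$
Hence $\tau^{-2}\sim d+q\to0$, and so $q\sim\sqrt{2/\pi}\,\alpha$. It follows that
$$\frac2\pi\lambda^2\sim\bar a^2:=\frac{(dq)^2}{d+q},\qquad \mathrm{OPT}^*\sim\frac{d^2/2+dq}{d+q}.$$
The value $z=dq$ solves (6) with parameters $(\delta-1,\bar a)=(d-q,\bar a)$, so the last fraction equals $\Psi(\delta-1,\bar a)$. Finally, $\Psi(nu,n^{3/2}v)=n\Psi(u,v)$, and multiplying $v$ by $1+o(1)$ multiplies $\Psi(u,v)$ by $1+o(1)$. □

For $\nu\in\mathbb Z$, with the convention $1/j!=0$ for $j<0$, let
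$$B_\nu(u)=\sum_{N\ge0}\frac{u^N}{N!\,(N+\nu)!}=u^{-\nu/2}I_\nu(2\sqrt u),$$
where $I_\nu$ is the modified Bessel function. For $r,s>0$, define
$$f_{\nu,a}(r,s)=\sqrt{\frac2\pi}\,\frac{r^{\nu-1}}{s^\nu}\Big[\frac{a^2}{r^2}B_\nu\Big(\frac as\Big)+\frac1{s^2}B_{\nu-1}\Big(\frac as\Big)\Big]\exp\Big\{-\frac12\Big(r+\frac{as}r\Big)^2-\frac1{2s^2}\Big\}.\tag{7}$$
This density comes from the problem with a Euclidean penalty,
$$\Phi(a)=\min_{v\in\mathbb R^n}\Big\{\frac12\|Av-w\|^2+\frac an\|v\|\Big\}.\tag{8}$$

**Theorem 4.** *In the Gaussian model, let $\nu$ be constant and $a\to a_0\in(0,\infty)$. Then $f_{\nu,a_0}$ is a probability density. If $\tilde v$ minimizes (8), then $(\|A\tilde v-w\|,\|\tilde v\|/n)$ converges in law to it.*

The proof is in Section 4.

## 2 A Dvoretzky-type theorem

Kashin's theorem, as used in [Ngu17], compares the $\ell_1$ and $\ell_2$ norms on $\ker A$ up to a constant factor. We need a factor $1+o(1)$, as in Dvoretzky's theorem, and we need it for all vectors that $A$ nearly annihilates.

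For $x\neq0$, let $W(x)$ be the quadratic Wasserstein distance between $\mathsf N(0,1)$ and the empirical distribution of the entries of $\sqrt n\,x/\|x\|$. This function is $1$-Lipschitz on the unit sphere. Taking an optimal coupling and using $\mathbb EZ^4=3$ gives
$$\Big|\frac{\|x\|_1}{\sqrt n\|x\|}-\sqrt{\frac2\pi}\Big|\le W(x),\qquad \frac{\|x_I\|}{\|x\|}\le W(x)+\Big(\frac{3|I|}n\Big)^{1/4}\quad(I\subseteq[n]).\tag{9}$$

**Proposition 5.** *Let $A$ be as in Theorem 1, with $m/n\to1$. For every $\epsilon>0$ there is $\theta>0$ such that, with probability tending to $1$, every $x\ne0$ with $\|Ax\|\le\theta\|x\|$ satisfies $W(x)\le\epsilon$.*

For symmetric entries, this can also be derived from the restricted singular value bounds of Oymak and Tropp [OT18]. Related Gaussianity results are due to Nguyen and Vu [NV18] for exact null vectors of sub-Gaussian matrices, and to Backhausz and Szegedy [BSz19] for almost eigenvectors of random regular graphs. Our proof is a first moment computation and needs no symmetry.

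*Proof.* Let $\kappa>0$ be a small constant, chosen at the end, with $\rho:=2\sqrt\kappa\le\min(\epsilon/4,1/8)$. Set $\theta=\kappa^2$ and
$$M=I+\frac m{n\kappa^2}A^TA,\qquad \mathcal Z(T)=\Big(\frac n{2\pi}\Big)^{n/2}\int_Te^{-n\,x^TMx/2}\,dx .$$
We estimate $\mathcal Z$ on the deterministic set
$$T=\{x:\ |\|x\|-1|\le\rho,\ W(x)\ge\epsilon/2\}.$$

*Step 1: one bad vector makes $\mathcal Z(T)$ large.* Expand $\det M$ in principal minors and apply the Cauchy–Binet formula:
$$\mathbb E\det M=\sum_k\binom nk\frac{m!}{(m-k)!}(n\kappa^2)^{-k}\le\frac{m!}{n^m\kappa^{n+m}}\sum_k\frac{(n\kappa)^{n-k}}{(n-k)!}\frac{(n\kappa)^{m-k}}{(m-k)!}\le\kappa^{-2n}e^{-n+2\kappa n+o(n)}.$$
So, with probability tending to $1$,
$$\mathcal Z(\mathbb R^n)=(\det M)^{-1/2}\ge\kappa^ne^{n/2-2\kappa n}.$$
By the Marchenko–Pastur law, $n^{-1}\operatorname{tr}M^{-1}\to(\sqrt{\kappa^4+4\kappa^2}-\kappa^2)/2<\kappa$ in probability. By Markov's inequality for $\mathsf N(0,M^{-1}/n)$, the centered ball $\mathcal B$ of radius $\rho$ then satisfies $\mathcal Z(\mathcal B)\ge\frac34\mathcal Z(\mathbb R^n)$.

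On these events, suppose that a unit vector $x$ has $\|Ax\|\le\theta$ and $W(x)>\epsilon$. Then $x+\mathcal B\subseteq T$ and $x^TMx\le1+\kappa$. The symmetry of $\mathcal B$ and Jensen's inequality give, for large $n$,
$$\mathcal Z(T)\ge e^{-n\,x^TMx/2}\mathcal Z(\mathcal B)\ge\kappa^ne^{-3\kappa n}.\tag{10}$$

*Step 2: the mean of $\mathcal Z(T)$ is small.* Let $g$ have law $\mathsf N(0,I_n/n)$. By independence of the rows,
$$\mathbb E\mathcal Z(T)=\mathbb E[1_T(g)\psi(g)^m],\qquad \psi(x)=\mathbb Ee^{-\langle\xi,x\rangle^2/(2\kappa^2)}.$$
For $x\in T$, let $I$ index its $l=\lceil\sqrt n\rceil$ largest entries in absolute value. Put $\alpha=\|x_I\|^2$, $\beta=\|x_{\bar I}\|^2$ and $Y=\langle\xi_I,x_I\rangle$. The entries outside $I$ are at most $2n^{-1/4}$ in absolute value. Replacing the corresponding $\xi_j$ by Gaussians one at a time gives
$$\psi(x)=\frac\kappa{\sqrt{\kappa^2+\beta}}\,\mathbb E\exp\Big(-\frac{Y^2}{2(\kappa^2+\beta)}\Big)+O(\kappa^{-3}n^{-1/4}).$$
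Here $\alpha\le2$ and $\kappa^2+\beta\le2$. Also $\mathbb P(Y^2\ge\alpha/2)\ge c$ by (4) and the Paley–Zygmund inequality. So the last expectation is at most $e^{-c_1\alpha}$, with $c_1>0$ independent of $\kappa$. Uniformly on $T$,
$$\psi(x)^m\le\kappa^n(\kappa^2+\beta)^{-n/2}e^{-c_1\alpha n+o(n)}.$$

Since $W(g)\to0$ in probability, concentration on the sphere gives $\mathbb P(g\in T)\le e^{-c_2n}$ for large $n$, with $c_2=c_2(\epsilon)>0$. Let $\alpha_0=\min(c_2/2,1/4)$. On the part of $T$ where $\alpha\le\alpha_0$, we have $\beta\ge1-2\rho-\alpha_0\ge1/2$. This part therefore contributes at most $\kappa^ne^{(2\rho-c_2/2)n+o(n)}$.

On the remaining part, bound the density of $g$ by $(n/2\pi e)^{n/2}e^{\rho n}$. Summing over $I$ and integrating over $x_I\in[-2,2]^l$ costs a factor $e^{o(n)}$. In polar coordinates,
$$\int_{u\in\mathbb R^{n-l},\,\|u\|\le2}(\kappa^2+\|u\|^2)^{-n/2}du\le2\kappa^{-l-1}|\mathbb S^{n-l-1}|=\Big(\frac{2\pi e}n\Big)^{n/2}e^{o(n)}.$$
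This part therefore contributes at most $\kappa^ne^{(\rho-c_1\alpha_0)n+o(n)}$.

Thus $\mathbb E\mathcal Z(T)\le\kappa^ne^{(2\rho-c_0)n+o(n)}$, where $c_0=\min(c_2/2,c_1\alpha_0)$ does not depend on $\kappa$. Choose $\kappa$ with $2\rho+3\kappa<c_0$. By Markov's inequality, (10) has probability tending to $0$. □

## 3 The ridge cost

Throughout this section, $A$ and $w$ are as in Theorem 1. For $z\ge0$, let
$$F(z)=\min_{x\in\mathbb R^n}\Big\{\|Ax-w\|^2+\frac z{n^2}\|x\|^2\Big\}.$$
This function is non-decreasing, and the inequality of arithmetic and geometric means gives
$$\Phi(a)=\frac12\inf_{z>0}\Big\{F(z)+\frac{a^2}z\Big\}.\tag{11}$$

**Proposition 6.** *(a) If $0<z=o(n^2)$ and $|\nu|+z\to\infty$, then $F(z)/d_\nu(z)\to1$ in probability.*

*(b) If $\nu$ and $z_1,\dots,z_l>0$ are constant, then $(F(z_i))_{i\le l}$ is tight and merges with its counterpart in the Gaussian model.*

Part (a) is an isotropic local Marchenko–Pastur law at the hard edge; see [CMS13] for a local law for the eigenvalue density there. A sharp threshold requires it with no logarithmic loss, so we give a proof.

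We quote one result on singular values, from Livshyts [Liv21].

**Theorem 7.** *Let $X$ be an $N\times N'$ matrix, $N\ge N'$, with i.i.d. entries of mean $0$ and variance $1$. Suppose $\sup_u\mathbb P(|X_{11}-u|\le1/2)\le1-\zeta$ for some $\zeta>0$. There are $C,c>0$ depending only on $\zeta$ such that, for $0<\epsilon<1/2$,*
$$\mathbb P\big(\sigma_{\min}(X)<\epsilon(\sqrt{N+1}-\sqrt{N'})\big)\le(C\epsilon\log(1/\epsilon))^{N-N'+1}+e^{-cN}.$$

Our entries satisfy the hypothesis uniformly in $n$, by the Paley–Zygmund inequality. So $A$ has full rank with probability tending to $1$, and we work on that event. Let $\sigma_i$ be its $\min(m,n)$ positive singular values, $u_i$ the corresponding left singular vectors, and $\Theta=n^2\min_i\sigma_i^2$. Then
$$F(z)=F(0)+zQ(z),\qquad Q(z)=\sum_i\frac{\langle u_i,w\rangle^2}{n^2\sigma_i^2+z},$$
with $F(0)=0$ if $\nu\le0$. Moreover,
$$Q(z)\le Q(0)\le(1+z/\Theta)\,Q(z),\qquad (1+|\nu|)^2/\Theta=O_P(1).\tag{12}$$

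The next lemma is the usual isotropic Marchenko–Pastur law (compare [BMP07]), in a form that allows projected columns.

**Lemma 8.** *Let $U\in\mathbb R^{m\times h}$ be deterministic with orthonormal columns, and let $X$ have $k$ independent columns distributed as $h^{-1/2}U^T\xi$. Suppose $h\to\infty$, $k/h\to\gamma\in(0,\infty)$ and $t\to t_0\in(0,\infty)$. For deterministic unit vectors $v$, the quantity $v^T(XX^T+t)^{-1}v$ converges in probability to the positive root $s$ of $s\,(t_0+\gamma/(1+s))=1$.*

*Proof.* Let $G=(XX^T+t)^{-1}$, and define $G_j$ likewise with the column $x_j$ removed. By the Sherman–Morrison formula, $|v^T(G-G_j)v|\le(v^TG_jx_j)^2$, which has second moment $O(h^{-2})$. The Efron–Stein inequality gives $\operatorname{Var}(v^TGv)=O(1/h)$, uniformly in $v$. With $\bar s=\mathbb E\operatorname{tr}G/h$, these bounds and (4) yield $\mathbb E(x_j^TG_jx_j-\bar s)^2=O(1/h)$. Now
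$$1=t\,v^TGv+\sum_j\frac{(v^Tx_j)(x_j^TG_jv)}{1+x_j^TG_jx_j}.$$
Each numerator has mean $\mathbb Ev^TG_jv/h$ and $L^2$ norm $O(1/h)$. Hence
$$1=\Big(t+\frac{k/h}{1+\bar s}\Big)\mathbb Ev^TGv+O(h^{-1/2}).$$
Averaging over an orthonormal basis shows that $\bar s\to s$. It follows that $\mathbb Ev^TGv\to s$. □

**Lemma 9.** *If $z=o(n^2)$, then $F(z)=o_P(n)$. If random sets $\mathcal K\subseteq\mathbb R^n$ satisfy $\sup_{\mathcal K}\|Ax-w\|^2=o_P(n)$, then $\inf_{\mathcal K}\|x\|^2/n\to\infty$ and $\sup_{\mathcal K}W\to0$ in probability.*

*Proof.* For fixed $t>0$, Lemma 8 with $U=I$ gives $F(tn^2)/n\to\varphi(t):=(\sqrt{t^2+4t}-t)/2$. As $t\downarrow0$, we have $\varphi(t)\to0$, which proves the first claim. On $\mathcal K$, we have $\|x\|^2/n\ge\varphi(t)/t-o_P(1)$, and $\varphi(t)/t\to\infty$ as $t\downarrow0$. Since $\sup_{\mathcal K}\|Ax\|=O_P(\sqrt n)$, Proposition 5 gives the last claim. □

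**Lemma 10.** *Let $\Pi$ project onto the orthogonal complement of the first $m-h$ columns of $A$. If $h\to\infty$, then $\|\Pi w\|^2/h\to1$ in probability.*

*Proof.* We expose the columns one at a time, as in Girko's method of perpendiculars. For $l=m,\dots,h+1$, let $\Pi_l$ project onto the complement of the first $m-l$ columns, and let $r_l\ge l$ be its rank. Let $\xi_l/\sqrt m$ be the next column, and let $v_l$ be a unit vector in the range of $\Pi_l$ parallel to $\Pi_lw$. Put $\alpha_l=\langle v_l,\xi_l\rangle^2$ and $\beta_l=\|\Pi_l\xi_l\|^2/r_l$.

By (4), $\mathbb P(\beta_l<1/2)\le Cl^{-p/4}$, which is summable. So with probability tending to $1$, all $\beta_l\ge1/2$. In that case $r_l=l$ for all $l$, and
$$\|\Pi w\|^2=\|w\|^2\prod_{l=h+1}^m\Big(1-\frac{\alpha_l}{l\beta_l}\Big).$$
Again by (4), the sums $\sum\alpha_l|\beta_l-1|/l$ and $\sum\alpha_l^2/l^2$ have means $O(h^{-1/2})$. The martingale $\sum(\alpha_l-1)/l$ has variance $O(1/h)$. The logarithm of the product is therefore $-\sum1/l+o_P(1)=\log(h/m)+o_P(1)$. □

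In the next two lemmas, $0<z=o(n^2)$, $\mu=z/n^2$ and $D=1+|\nu|+\sqrt z$.

**Lemma 11.** *We have $\Lambda:=\mu\operatorname{tr}(A^TA+\mu)^{-1}=O_P(D)$.*

*Proof.* Fix $L\ge1$ and let $h=\lceil LD\rceil$. Let $A'$ consist of the first $m-h$ columns of $A$, and define $\Lambda'$ from $A'$ in the same way. Interlacing gives $\Lambda\le\Lambda'+2h$.

Let $\ell_j$ be the diagonal entries of $\mu(A'^TA'+\mu)^{-1}$. Then $\ell_j\le\mu/\mathrm{dist}_j^2$, where $\mathrm{dist}_j$ is the distance from column $j$ to the span of the other columns of $A'$. Let $I=\{j:\mathrm{dist}_j^2<h/(2m)\}$. By (4), $\mathbb E|I|\le Cn/h$, so $|I|\le n/100$ with probability $1-O(1/L)$.

Take $\theta$ from Proposition 5 with $\epsilon=1/4$. Pad the unit right singular vectors $v$ of $A'$ with zeros. By (9), those with singular value at most $\theta$ satisfy $\|v_I\|^2\le1/2$. The spectral decomposition then gives $\sum_{j\in I}\ell_j\le\Lambda'/2+n\mu/\theta^2$. Also $\sum_{j\notin I}\ell_j\le2nm\mu/h$. Hence, with probability $1-O(1/L)-o(1)$,
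$$\Lambda\le2h+\frac{2z}{n\theta^2}+\frac{4mz}{nh}=O(LD).\qquad\square$$

We now show that it is enough to penalize a small sample of the coordinates. For $T\subseteq[n]$ of size $k$, let
$$J_T(x)=\|Ax-w\|^2+\mu\,\frac nk\|x_T\|^2 .$$
Write $F_k(z)=\min J_T$ when $T$ consists of the last $k$ indices.

**Lemma 12.** *If $k\le n$ and $k/D\to\infty$, then $F_k(z)/F(z)\to1$ in probability.*

*Proof.* The columns are exchangeable, so we may take $T$ uniformly random. Write $\mathbb E_T$ for expectation given $A$. Let $J=J_{[n]}$, with minimizer $x^*$ and minimum $F=F(z)$. Consider the ellipsoid
$$\mathcal K=\{J\le2F\}=x^*+\{u:\ u^T(A^TA+\mu)u\le F\}.$$
It lies in the centered ball of radius $\varrho=\sqrt{2F/\mu}$. By Lemma 9, $\omega:=\sup_{\mathcal K}W=o_P(1)$.

Fix $L\ge1$ and let $\phi(u)=\min(u^2,L^2\varrho^2/n)$. A vector $x\in\mathcal K$ has at most $n/L^2$ entries above the truncation level. So (9) gives
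$$\|x\|^2-\sum_j\phi(x_j)\le\varrho^2(2\omega^2+4/L).\tag{13}$$

Let $b=\sum_{i\le k}\varepsilon_ie_{j_i}$, with independent uniform indices $j_i$ and signs $\varepsilon_i$. Its covariance is $(k/n)I$. By the description of $\mathcal K$,
$$\mathbb E_b\sup_{\mathcal K}|\langle b,x\rangle|\le\varrho\sqrt{k/n}\,(1+\sqrt\Lambda).$$
Sampling with replacement can only increase the mean of a convex function of the sample sum [Hoe63]. The function $\phi$ is $2L\varrho/\sqrt n$-Lipschitz, so symmetrization and the contraction inequality [LT91, Theorem 4.12] give
$$\mathbb E_T\sup_{\mathcal K}\Big|\sum_j\phi(x_j)-\frac nk\sum_{j\in T}\phi(x_j)\Big|\le\frac{8L\varrho^2(1+\sqrt\Lambda)}{\sqrt k}.\tag{14}$$

Put $\Delta=\sup_{\mathcal K}(J-J_T)_+/F$. By (13) and (14),
$$\mathbb E_T\Delta\le4\omega^2+8/L+16L(1+\sqrt\Lambda)/\sqrt k.$$
Since $L$ is arbitrary, Lemma 11 gives $\mathbb E_T\Delta=o_P(1)$. Next, $\mathbb E_TJ_T(x^*)=F$ implies $\mathbb E_T|J_T(x^*)-F|\le2F\,\mathbb E_T\Delta$. Hence $J_T(x^*)=(1+o_P(1))F$.

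On the boundary of $\mathcal K$, we have $J_T\ge(2-\Delta)F$. By convexity, with probability tending to $1$ the minimum of $J_T$ is attained in $\mathcal K$. There $J_T\ge(1-\Delta)F$. □

*Proof of Proposition 6.* For $k>|\nu|$, write $A=[A',A'']$, where $A''$ has $k$ columns, and let $h=k+\nu$. By Theorem 7, we may assume that $A'$ has full column rank. Let the columns of $U\in\mathbb R^{m\times h}$ form an orthonormal basis of $\ker A'^T$. Choose $U$ as a function of $(A',w)$ with $U^Tw$ parallel to $e_1$. Minimizing first over the unpenalized coordinates gives
$$F_k(z)=\|U^Tw\|^2\;t\,e_1^T(XX^T+t)^{-1}e_1,\qquad X=\sqrt{\frac mh}\,U^TA'',\quad t=\frac{zm}{nkh}.\tag{15}$$

(a) Suppose first that $\nu/\sqrt z\to\nu_0\in\mathbb R$, so that $z\to\infty$. Take $k=\lceil L\sqrt z\rceil$ with $L>|\nu_0|$ fixed. Apply Lemma 10 to the first factor in (15), and Lemma 8 conditionally on $A'$ to the resolvent. We obtain $F_k(z)/\sqrt z\to b_L$ in probability, where $b_L>0$ solves
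$$(b_L-\nu_0)(b_L+1/L)=1 .$$
As $L\to\infty$, we have $b_L\to d_{\nu_0}(1)=\lim d_\nu(z)/\sqrt z$. Let $L=L(n)\to\infty$ slowly enough, and apply Lemma 12.

It remains to treat $z=o(\nu^2)$ with $|\nu|\to\infty$. The previous case applies to $z'=\epsilon\nu^2$, for each fixed $\epsilon>0$.

- If $\nu>0$, then $d_\nu(z)\sim\nu$ and $F(0)\le F(z)\le F(z')$. Here $F(0)/\nu\to1$ by Lemma 10, and $F(z')/\nu\to1+O(\epsilon)$.
- If $\nu<0$, then $d_\nu(z)\sim z/|\nu|$. By (12), $Q(z')\le Q(z)\le(1+\epsilon\nu^2/\Theta)Q(z')$ with $\nu^2/\Theta=O_P(1)$. Also $|\nu|Q(z')\to1+O(\epsilon)$.

In both cases, let $\epsilon\downarrow0$.

(b) By (a), $F(z_i)\le F(z)=O_P(\sqrt z)$ however slowly $z\to\infty$. This proves tightness.

Now fix $k$. Proposition 5, applied to a multiple of $A'^T$, and (9) show that $\max_{i,j}|U_{ij}|\to0$ in probability. By Lyapunov's central limit theorem, applied conditionally on $A'$, the matrix $\sqrt hX$ converges in law to an $h\times k$ standard Gaussian matrix. With $t_i=z_im/(nkh)$, the vector
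$$V_k=\big(h\,t_i\,e_1^T(XX^T+t_i)^{-1}e_1\big)_{i\le l}$$
therefore merges with its counterpart in the Gaussian model. This remains true if $k=k(n)\to\infty$ slowly enough. For such $k$, Eq. (15) and Lemmas 10 and 12 give $F(z_i)=(1+o_P(1))(V_k)_i$ in both models. With tightness, this proves (b). □

## 4 Proof of Theorem 1

We begin by reducing the LASSO to problem (8). Let $R_n=\|y-A\hat x\|$ and $S_n=\|\hat x-x_0\|/n$.

**Lemma 13.** *In the setting of Theorem 1, both $n\,\mathrm{OPT}(A)$ and $R_n^2/2+aS_n$ equal $(1+o_P(1))\Phi(a)$.*

*Proof.* Suppose a random vector $v$ has $\|Av-w\|^2=o_P(n)$. By Lemma 9 and (9), $\|v\|_1=(1+o_P(1))\sqrt{2n/\pi}\,\|v\|$ and $\|v\|_1/n\to\infty$ in probability. Since $\|x_0\|_1=O(n)$,
$$\lambda\|x_0+v\|_1=(1+o_P(1))\,\frac an\|v\|.\tag{16}$$
As $a^2=o(n^3)$, there is $z=o(n^2)$ with $a^2/z=o(n)$. So $\Phi(a)=o_P(n)$, by (11) and Lemma 9. Thus (16) applies to a minimizer of (8), and gives $n\,\mathrm{OPT}(A)\le(1+o_P(1))\Phi(a)$.

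In particular $R_n^2=o_P(n)$, so (16) also applies to $v=\hat x-x_0$. Hence $n\,\mathrm{OPT}(A)=(1+o_P(1))(R_n^2/2+aS_n)$. Finally, $R_n^2/2+aS_n\ge\Phi(a)$ by definition. □

Next we compute the Gaussian limit. Problem (8) is convex, so counting its critical points gives the law of its minimizer. Fyodorov and Tublin [FT22] used a related count for least squares on a sphere.

*Proof of Theorem 4.* Put $H=\sqrt mA$, $v=\sqrt m\,x$ and $b=a\sqrt m/n$. The objective becomes $\frac12\|Hx-w\|^2+b\|x\|$. On $\{x\ne0,\ u\ne0\}\subseteq\mathbb R^n\times\mathbb R^m$, consider the Gaussian field
$$V(x,u)=\big(Hx-w+u,\ H^Tu-bx/\|x\|\big).$$
Its zeros are the nonzero minimizers together with their residuals. Write $t=\|x\|$ and $r=\|u\|$. Then
$$|\det V'|=\det\big(H^TH+(b/t)(I-xx^T/t^2)\big).$$
This is positive at a zero, because there $\langle u,Hx\rangle=bt>0$. The set of minimizers is convex, so there is at most one zero. There is exactly one when $\|H^Tw\|>b$, an event of probability tending to $1$.

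We use the Kac–Rice formula [AW09, Theorem 6.2]. It applies to a $C^1$ Gaussian field with non-degenerate marginals and almost surely no degenerate zero. It says that the intensity of zeros is $p_V(0)\,\mathbb E[|\det V'|\mid V=0]$, where $p_V$ is the density of $V(x,u)$.

By rotational invariance, take $x=te_1$ and $u=re_1$. Then $V=0$ means
$$H_{11}=b/r,\qquad w_1=r+tb/r,\qquad H_{1j}=0\ (j\ge2),\qquad w_i=tH_{i1}\ (i\ge2),$$
and
$$p_V(0)=(2\pi)^{-\frac{m+n}2}(1+t^2)^{-\frac{m-1}2}r^{-n}\,\mathcal E,\qquad \mathcal E=\exp\Big\{-\frac{b^2}{2r^2}-\frac12\Big(r+\frac{tb}r\Big)^2\Big\}.$$

Given $V=0$, the entries of $H$ below the first row are independent and centered. Their variance is $(1+t^2)^{-1}$ in the first column and $1$ elsewhere. Expand the determinant in principal minors of $H^TH$, obtained by deleting $N$ of the last $n-1$ columns of $H$. Apply the Cauchy–Binet formula, separating the row sets that contain the first row. Each such minor has conditional mean $(m-1)!\,\gamma_N$, where
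$$\gamma_N=\frac{b^2/r^2}{(N+\nu)!}+\frac{(1+t^2)^{-1}}{(N+\nu-1)!}.$$
Integrating over the two spheres, we find that $(r,t)$ has the sub-probability density
$$C_n\,r^{\nu-1}\frac{t^{n-1}}{(1+t^2)^{(m-1)/2}}\ \mathcal E\sum_{N}\binom{n-1}N\Big(\frac bt\Big)^N\gamma_N,\tag{17}$$
whose total mass tends to $1$. By the duplication formula,
$$C_n=\frac{4\,(m-1)!}{2^{(m+n)/2}\Gamma(m/2)\Gamma(n/2)}\sim\sqrt{\frac2\pi}\,n^{(\nu+1)/2}.$$

Substitute $t=ns/\sqrt m$, so that $s=\|v\|/n$, $tb=as$ and $nb/t\to a_0/s$. The resulting density of $(r,s)$ converges pointwise to $f_{\nu,a_0}$.

To dominate it, bound the reciprocal factorials in $\gamma_N$ by $1$. Since $(t+b)^2\le(1+4b^2)(t^2+1/4)$ and $nb^2=O(1)$,
$$\frac{t^{n-1}(1+b/t)^{n-1}}{(1+t^2)^{(n-1)/2}}\le C\exp\Big(-\frac{3(n-1)}{8(1+t^2)}\Big).$$
So the region $t<1$ has mass at most $n^{O(1)}e^{-cn}$ under (17). On $t\ge1$, the density of $(r,s)$ is at most
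$$C\,r^{\nu-1}s^{-\nu}(r^{-2}+s^{-2})\exp\{-c(r^2+s^2/r^2+s^{-2})\}.$$
This is integrable, because $r^2+s^2/r^2\ge2s$ and $s^2/r^2+s^{-2}\ge2/r$. Dominated convergence proves both claims. □

*Proof of Theorem 1.* By Lemma 13, we may replace $n\,\mathrm{OPT}(A)$ by $\Phi(a)$.

(i) Write $\Psi=\Psi(\nu,a)$, and let $z_*$ solve (6). Then $z_*=o(n^2)$. Taking $z=a^{4/3}$ in (2) shows that $\Psi\le|\nu|+a^{2/3}$, so
$$\frac{a^2}{|\nu|+a^{2/3}}\le\frac{a^2}\Psi\le2z_*.$$
Proposition 6(a) therefore applies to $z_*$ and to every constant multiple of $a^2/\Psi$. Using $z_*$ in (11) gives $\Phi(a)\le(1+o_P(1))\Psi$.

For the lower bound, fix $\epsilon>0$ and put $z_i=a^2/(i\epsilon\Psi)$ for $1\le i\le\lceil2/\epsilon\rceil$. We need only consider $z$ with $a^2/z\le2\Psi$. For such $z$, some $z_i\le z$ has $a^2/z_i\le a^2/z+\epsilon\Psi$. By monotonicity,
$$F(z)+\frac{a^2}z\ge\min_i\Big\{F(z_i)+\frac{a^2}{z_i}\Big\}-\epsilon\Psi\ge(2-\epsilon-o_P(1))\Psi .$$

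(ii) Write (11) as $2\Phi(a)=\inf_{u>0}\{F(1/u)+a^2u\}$. Since $F(1)$ is tight, we may restrict to $u\le L$, outside an event whose probability is small when the integer $L$ is large. Rounding $u$ up to a multiple of $1/L$ costs at most $a^2/L$. So by Proposition 6(b), the values of $\Phi$ at finitely many constant multiples of $a$ merge jointly with those of the Gaussian model.

For $\epsilon\in(0,1)$, define
$$\Delta_\pm=\frac{\Phi(a\pm\epsilon a)-\Phi(a)}{\pm\epsilon a}.$$
We have $\Phi(a')\le R_n^2/2+a'S_n$ for every $a'>0$. Together with Lemma 13, this gives
$$\Delta_+-o_P(1)\frac{\Phi(a)}{\epsilon a}\le S_n\le\Delta_-+o_P(1)\frac{\Phi(a)}{\epsilon a},\tag{18}$$
where the $o_P(1)$ term does not depend on $\epsilon$. Let $\epsilon=\epsilon(n)\to0$ so slowly that the errors in (18) vanish and $(\Phi(a),\Delta_+,\Delta_-)$ still merges with its Gaussian counterpart.

In the Gaussian model, let $\tilde S(a')$ be $\|\tilde v\|/n$ at penalty $a'$. It is a supergradient of the concave function $\Phi$, so
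$$\tilde S(a+\epsilon a)\le\Delta_+\le\tilde S(a)\le\Delta_-\le\tilde S(a-\epsilon a).$$
By Theorem 4, the two outer terms have the same limit law. As they are ordered, their difference tends to $0$ in probability. Therefore
$$(\Phi(a),\Delta_+,\Delta_-)\Rightarrow(R^2/2+a_0S,\ S,\ S)$$
in the Gaussian model, and hence in general. Now (18) identifies the limit of $S_n$ jointly with $\Phi(a)$, and Lemma 13 gives $R_n^2=2(\Phi(a)-aS_n)+o_P(1)$.

(iii) By (12) with $z=1$, we have $Q(0)=O_P(1)$. By (11),
$$\tfrac12F(0)\le\Phi(a)\le\tfrac12F(0)+a\sqrt{Q(0)}.\tag{19}$$

Let $\nu\ge1$. Since $0\le F(z)-F(0)\le zQ(0)$, letting $z\downarrow0$ in Proposition 6(b) shows that $F(0)$ merges with its Gaussian counterpart. The latter has law $\chi^2_\nu$, and (19) concludes this case.

Let $\nu\le0$. Now $Q(z)=F(z)/z$ and $0\le Q(0)-Q(z)\le zQ(0)/\Theta$, so $Q(0)$ merges with its Gaussian counterpart. That counterpart is $w^T(AA^T)^{-1}w/n^2$. It has the law of $m\|w\|^2/(n^2\chi^2_{1-\nu})$, with the chi-square variable independent of $w$. Thus $Q(0)\Rightarrow1/\chi^2_{1-\nu}$.

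Splitting the infimum in (11) at $z=\sqrt a$ gives
$$\Phi(a)\ge\min\Big\{a\sqrt{Q(\sqrt a)},\ \tfrac12\sqrt a\,Q(\sqrt a)\Big\}=(1-o_P(1))\,a\sqrt{Q(0)}.$$
With (19), we get $\Phi(a)/a\Rightarrow1/\chi_{1-\nu}$. □

*Proof of Corollary 2.* Theorem 1(i) and Lemma 3 show that (a) implies (b), and (b) clearly implies (c). If (a) fails, then along some subsequence $\nu$ is constant and $a$ has a finite limit. By Theorem 1(ii) or (iii), a deterministic multiple of the cost then converges to an atomless law on $(0,\infty)$. This rules out (c).

For $\nu=0$, we have $\Psi(0,a)=\frac34(2a^2)^{1/3}$, whose derivative is $(4a)^{-1/3}$. Insert part (i) into (18) with $\epsilon$ fixed, and then let $\epsilon\downarrow0$. This gives $S_n=(1+o_P(1))(4a)^{-1/3}$. Restoring $\sigma$ yields (3). □

## 5 Discussion

The argument of [Ngu17] uses Kashin's theorem to bound $\|\hat x\|^2/n$ by a constant, and then approximates the LASSO by the elastic net. By (3), no such bound holds uniformly in the corner studied here. The divergence is what our proof uses: it makes $\hat x-x_0$ an almost null vector, so its $\ell_1$ norm is determined by its $\ell_2$ norm. The exponent $3/2$ has a simple interpretation. For $m=n$, exact interpolation requires an error with $\ell_2$ norm of order $n$, and hence $\ell_1$ norm of order $n^{3/2}$. Leaving one singular direction unfitted costs a constant, and the two costs balance at $\lambda\asymp n^{-3/2}$.

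The moment assumption cannot be replaced by Lindeberg's condition alone. Take $m=n$, $w=(1,\dots,1)$ and $l=\log\log n$. Let $A_{ij}=\pm l^{-1/2}$ with probability $l/(2n)$ each, and $A_{ij}=0$ otherwise. Lindeberg's condition holds, but $(1+o_P(1))n/\log n$ rows vanish. So $\mathrm{OPT}(A)\ge(1-o_P(1))/(2\log n)$, and (3) fails at $\lambda=1/n$.

We have not determined whether a bounded moment of order $p\in(2,4]$ suffices, and our proof gives no rate of convergence. The noiseless case $\sigma=0$ is also outside Theorem 1.
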